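# On the Complexity of Stochastic Partial Monitoring: Convexity Closes the Gap, but Not for Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards are hidden from a decision maker, how does the feedback determine the optimal risk and regret? Foster, Foster, Golowich and Rakhlin (2023) bounded the optimal risk above and below by the Decision-Estimation Coefficient (DEC). They showed that a quadratic gap between their bounds is unavoidable for general model classes, and that the problem is equivalent to learning equilibria in games. We study convex model classes, which include every stochastic partial monitoring game. Our main contributions are:

- The constrained DEC determines both the minimax risk and the minimax regret of every convex class, at every horizon $T$, up to factors polylogarithmic in $T$ and in the number of decisions. We assume nothing about observability, the size of the class, or the growth of the DEC.
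- Adversarial algorithms cannot attain these rates. There are games with $\mathrm{poly}(T)$ decisions whose stochastic minimax regret is $\mathrm{polylog}(T)$ and whose adversarial minimax regret is $\widetilde\Omega(\sqrt T)$.
- For convex classes of two-player zero-sum games, both sides of the characterization fail by polynomial factors. Thus the equivalence between hidden rewards and multiple agents does not survive convexity.

## 1 Introduction

In partial monitoring, a learner earns rewards that it does not see, and must judge its decisions from side observations. Bartók et al. (2014) classified finite games by the growth of their optimal regret, and Lattimore (2022) identified the growth exponent for every game with finitely many decisions. These theorems fix the game and let the horizon grow. They leave game-dependent factors undetermined, and so say little when the decision space is large. Sharper bounds are available under linear structure (Kirschner et al., 2020; Di Gennaro et al., 2025).

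The Decision-Estimation Coefficient (Foster et al., 2021, 2023a) was designed for large decision spaces. With observed rewards, it determines the sample complexity of a model class $\mathcal M$ up to $\log|\mathcal M|$ and other logarithmic factors. Foster et al. (2023b) extended it to hidden rewards (HR-DMSO) and to multiple agents (MA-DMSO), and proved the two extensions equivalent. Their bounds on the number of rounds needed for accuracy $\alpha$ differ by roughly $\alpha^{-1}\log|\mathcal M|$. They also proved that no complexity measure built from value functions and pairwise Hellinger distances can be tight for all classes.

Their hard classes are not convex. A stochastic partial monitoring game always is, because its outcome distribution is unrestricted. The complexity of partial monitoring itself therefore remained open. Lattimore (2022) raised the problem of finding one theory that handles hidden rewards, large decision spaces and expected regret together. We give such a theory for stochastic environments.

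**Contributions.**

- **Complexity of stochastic partial monitoring.** For convex classes we remove the factor $\alpha^{-1}$, and we replace $\log|\mathcal M|$ by the logarithm of the number of decisions. We prove the same kind of characterization for regret, including rates below $\sqrt T$.
- **Stochastic versus adversarial outcomes.** We separate the two settings exponentially on a convex class, even with observed rewards. It follows that the information ratio and the offset DEC can be exponentially loose for stochastic regret.
- **One agent versus two.** For convex classes of zero-sum games, the DEC can overestimate or underestimate the sample complexity by nearly $\alpha^{-1}$.

### 1.1 Convex hidden-reward decision making

Let $\Pi$ be a set of $A\ge2$ decisions, with $A$ finite, and let $\mathcal O$ be any set of observations. As in Lattimore (2022), we work with finitely supported distributions, and write $\Delta(\cdot)$ for the set of these.

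A *model* $M$ consists of observation laws $M(\pi)\in\Delta(\mathcal O)$ and values $f^M(\pi)\in[0,1]$, for $\pi\in\Pi$. Write
$$V(M)=\max_{\pi}f^M(\pi),\qquad g^M(\pi)=V(M)-f^M(\pi),$$
and extend $f^M$ and $g^M$ linearly to $\Delta(\Pi)$. A mixture of models mixes both the observation laws and the values.

**Assumption 1.1 (Convexity).** The model class $\mathcal M$ is closed under finite mixtures.

The learner knows $\mathcal M$ but not the true model $M^\star\in\mathcal M$. In each round $t=1,\dots,T$, it selects $\pi^t\in\Pi$ and sees only $o^t\sim M^\star(\pi^t)$. It then outputs $\widehat\pi\in\Pi$. The minimax risk and minimax regret are
$$\mathfrak M(T)=\inf_{\rm alg}\sup_{M\in\mathcal M}\mathbb E^M\big[g^M(\widehat\pi)\big],\qquad
\mathfrak R(T)=\inf_{\rm alg}\sup_{M\in\mathcal M}\mathbb E^M\sum_{t=1}^T g^M(\pi^t),$$
where algorithms may be randomized.

**Example 1.1 (Partial monitoring).** A game assigns a reward and a possibly random signal to each decision $\pi$ and outcome $z$. Thus each outcome is a model $M_z$. If outcomes are drawn i.i.d. from an unknown distribution, then $\mathcal M=\mathrm{co}\{M_z\}$. The outcome set may be infinite.

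### 1.2 HR-DMSO: Overview of results

Let $D_{\mathsf H}^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$. For $q\in\Delta(\Pi)$, set
$$D_q^2(M,\bar M)=\mathbb E_{\pi\sim q}D^2_{\mathsf H}(M(\pi),\bar M(\pi)),\qquad
\mathcal H_{q,\varepsilon}(\bar M)=\{M\in\mathcal M: D_q^2(M,\bar M)\le\varepsilon^2\}.$$
We use the constrained coefficients of Foster et al. (2023a,b), unchanged:
$$\mathsf{dec}_\varepsilon=\sup_{\bar M\in\mathcal M}\ \inf_{p,q\in\Delta(\Pi)}\ \sup_{M\in\mathcal H_{q,\varepsilon}(\bar M)}g^M(p),\qquad
\mathsf{rdec}_\varepsilon=\sup_{\bar M\in\mathcal M}\ \inf_{q\in\Delta(\Pi)}\ \sup_{M\in\mathcal H_{q,\varepsilon}(\bar M)}g^M(q).$$
The sample complexity, and the sample complexity and regret that these coefficients predict, are
$$T^\star(\alpha)=\inf\{T\ge1:\mathfrak M(T)\le\alpha\},$$
$$T^{\mathsf{dec}}(\alpha)=\inf\{\varepsilon^{-2}:0<\varepsilon\le1,\ \mathsf{dec}_\varepsilon\le\alpha\},\qquad
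\Gamma(T)=1+\max_{1\le n\le T}n\cdot\mathsf{rdec}_{1/\sqrt n}.$$

**Theorem 1.1 (Summary of Theorems 2.1–2.4).** *There is an absolute constant $C$ such that, for every convex class, every $\alpha\in(0,1/2]$ and every $T\ge2$,*
$$\frac1{25}\,T^{\mathsf{dec}}\Big(C\alpha\log\frac1\alpha\Big)\ \le\ T^\star(\alpha)\ \le\ C\log^2\Big(\frac1\alpha\Big)\log\Big(\frac A\alpha\Big)\,T^{\mathsf{dec}}\Big(\frac{\alpha}{10}\Big),$$
$$\frac{\Gamma(T)}{C\log^4T}\ \le\ 1+\mathfrak R(T)\ \le\ C\log^2(T)\log(AT)\,\Gamma(T).$$

**Comparison with earlier lower bounds.** Lower bounds on expected risk at the radius $1/\sqrt T$ were known for observed rewards (Foster et al., 2023a) and for metric losses (Chen and Rakhlin, 2025). For general losses, Chen et al. (2024) reach this radius with a smaller, quantile version of the DEC. We show that convexity converts quantiles into expectations at a logarithmic cost. The result is in the spirit of the modulus-of-continuity theory for estimating a linear functional over a convex class (Donoho and Liu, 1991; Polyanskiy and Wu, 2019).

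**Comparison with earlier upper bounds.** Bounds that pay $\log A$ in place of $\log|\mathcal M|$ come from the information ratio (Russo and Van Roy, 2016; Lattimore and György, 2021) or the offset DEC (Foster et al., 2022). Chen et al. (2024) and Chen and Rakhlin (2025) express such bounds through the constrained DEC under growth conditions. On a convex class, the underlying quantities also bound adversarial regret. The next theorem shows that they cannot yield Theorem 1.1.

**Theorem 1.2 (Informal version of Theorem 3.1).** *There is a partial monitoring game with $\mathrm{poly}(T)$ decisions whose minimax regret is $O(\log^5T)$ against i.i.d. outcomes and $\widetilde\Omega(\sqrt T)$ against an oblivious adversary.*

### 1.3 MA-DMSO: Overview of results

Foster et al. (2023b) reduce equilibrium learning to hidden-reward learning by treating the equilibrium gap as a hidden loss. That loss is not affine in the model, so a convex class of games does not produce a class satisfying Assumption 1.1. This difference changes the answer.

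**Theorem 1.3 (Informal version of Propositions 4.1 and 4.2).** *For every $\eta>0$, each of the two bounds on $T^\star(\alpha)$ in Theorem 1.1 fails by a factor $\alpha^{-1+\eta}$ on some convex classes of two-player zero-sum games with $\mathrm{poly}(1/\alpha)$ pure actions.*

### 1.4 Preliminaries and organization

Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants. We use the joint convexity of $D_{\mathsf H}^2$, data processing, and $D_{\mathsf{TV}}^2\le D_{\mathsf H}^2\le2D_{\mathsf{TV}}$. Each set $\mathcal H_{q,\varepsilon}(\bar M)$ is convex and contains $\bar M$. Assumption 1.1 is in force for all hidden-reward results.

Section 2 states the characterization and the algorithm. Sections 3 and 4 treat adversaries and games. All proofs are in the appendix.

## 2 Upper and lower bounds on minimax rates

### 2.1 Lower bounds

**Theorem 2.1 (Lower bound for risk).** *Let $T\ge1$ and $d=\mathsf{dec}_{1/(5\sqrt T)}$. If $d>0$, then*
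$$\mathfrak M(T)\ge\frac{d}{64\log_2(8/d)}.$$

**Theorem 2.2 (Lower bound for regret).** *For all integers $T\ge1$ and $J\ge\max\{2,\log_2T\}$,*
$$1+\mathfrak R(T)\ge\frac{T}{768J^2}\cdot\mathsf{rdec}_{1/(42J\sqrt T)}.$$

At radius $1/\sqrt T$, a change of measure only controls events of constant probability. This is enough to show that any *two* nearby models share a good decision. On a convex set, it follows that $V$ is nearly affine, and then a single distribution is good for *all* nearby models.

For regret, that distribution must also do the exploring. We obtain it by repeatedly reweighting the trajectories of an optimal algorithm.

### 2.2 Upper bounds

**Theorem 2.3 (Upper bound for risk).** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/3]$. If $T\ge C\varepsilon^{-2}\log^2(1/\delta)\log(A/\delta)$, then*
$$\mathfrak M(T)\le6\,\mathsf{dec}_\varepsilon+4\delta.$$

**Theorem 2.4 (Upper bound for regret).** *Let $T\ge2$ and $B=\lceil8\log(3T)\log(9AT^2)\rceil$. Then*
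$$\mathfrak R(T)\le CB\log T\cdot\Gamma(\lceil T/B\rceil).$$

By minimax duality it suffices to treat a known prior, as in Bubeck et al. (2015) and Lattimore and Szepesvári (2019).

**Algorithm 1.** The inputs are a prior on $\mathcal M$ and epochs $j=0,1,\dots,J$, with lengths $n_j$, radii $\varepsilon_j$ and targets $\alpha_j$. In round $t$ of epoch $j$:

1. Compute the posterior mean $\bar M^t$ of $M^\star$.
2. Choose $p^t,q^t\in\Delta(\Pi)$ such that $g^M(p^t)\le\alpha_j$ for all $M\in\mathcal H_{q^t,\varepsilon_j}(\bar M^t)$.
3. Play $\pi^t\sim q^t$.

Following Russo and Van Roy (2016), we count information about the optimal decision only. The usual analysis charges a full unit of loss for each informative round, which is too costly here. We instead compare $p^t$ with the average decision in the *uninformative* rounds of the preceding epoch. The learner does not know which rounds those were. Even so, convexity bounds the price of information against this comparator by the preceding epoch's risk. The risk therefore contracts from epoch to epoch.

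**Understanding the bounds.**

- *$\sqrt T$-rates.* If $\mathsf{dec}_\varepsilon\asymp\varepsilon\sqrt K$, the risk lies between $\widetilde\Omega(\sqrt{K/T})$ and $\widetilde O(\sqrt{K\log A/T})$. The bounds of Foster et al. (2023b) are $\widetilde\Omega(K/T)$ and $\widetilde O(\sqrt{K\log|\mathcal M|/T})$.
- *Fast rates.* If $\mathsf{rdec}_\varepsilon\le K\varepsilon^2$ for all $\varepsilon$, with $K\ge1$, the regret is $O(K\log^2T\log(AT))$.
- *The factor $\log A$ is needed.* With full information, $\mathsf{dec}_\varepsilon\le2\varepsilon$, while the minimax risk is of order $\sqrt{\log A/T}$ for $T\ge\log A$.

These results are statistical. We make no claim of computational efficiency, and we have not optimized the powers of $\log T$.

## 3 HR-DMSO: Stochastic versus adversarial outcomes

The minimax regret against an oblivious adversary is
$$\mathfrak R^{\rm adv}(T)=\inf_{\rm alg}\ \sup_{M^1,\dots,M^T\in\mathcal M}\ \max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big(f^{M^t}(\pi)-f^{M^t}(\pi^t)\big).$$
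Lattimore (2022) showed that, for a fixed game, i.i.d. outcomes already attain the asymptotic exponent of $\mathfrak R^{\rm adv}$. At a finite horizon, the two regrets can be far apart.

**Theorem 3.1.** *For all sufficiently large $T$ and all $1\le L\le T/\log^2T$, there is a partial monitoring game with $A\le T^4$ such that*
$$\mathfrak R(T)\le CL\log^5T,\qquad \mathfrak R^{\rm adv}(T)\ge c\sqrt{LT/\log T}.$$
*When $L=1$, the learner observes its rewards.*

In particular, every complexity measure that upper bounds adversarial regret is loose for stochastic regret on these games. The theorem also shows that $\Gamma(T)$ does not characterize adversarial regret, a problem we do not resolve here.

In the construction, the adversary announces candidate items one after another. Checking an item is free, except while that item is being announced. With i.i.d. outcomes the learner can check it in another round. The adversary removes this option by announcing each item in one unbroken block.

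## 4 MA-DMSO: Convexity does not close the gap

Consider a convex class of zero-sum games with finite action sets $\Sigma_1,\Sigma_2$. Let $f^M\in[-1,1]$ be the mean payoff to player 2. A decision is a mixed profile $\pi=(\pi_1,\pi_2)$. The learner observes the sampled actions, the payoff, and possibly a further signal. Its loss is the equilibrium gap
$$h^M(\pi)=\max_{\sigma_2}f^M(\pi_1,\sigma_2)-\min_{\sigma_1}f^M(\sigma_1,\pi_2).$$
As in Foster et al. (2023b), define $\mathfrak M(T)$ and $\mathsf{dec}_\varepsilon$ with $h^M$ in place of $g^M$.

**Proposition 4.1 (The lower bound fails).** *For $N\ge4$ and $s\in(0,1/2]$, there is such a class with $\mathrm{poly}(N)$ actions for which*
$$\mathsf{dec}_{\sqrt{6/N}}\ge\frac s{2N},\qquad\text{yet}\qquad\mathfrak M(1)\le\frac{s^2}{N-1}.$$

**Proposition 4.2 (The upper bound fails).** *For $N=2^b\ge8$, there is such a class with $\mathrm{poly}(N)$ actions for which*
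$$\mathsf{dec}_{1/\sqrt{32b}}=0,\qquad\text{yet}\qquad\mathfrak M(N/2-2)\ge\frac1{4b(N+1)}.$$

To obtain Theorem 1.3, first take $s=N^{-\eta/4}$ and $\alpha=s^2/(N-1)$ in Proposition 4.1. One round suffices, although $T^{\mathsf{dec}}(C\alpha\log(1/\alpha))\ge N/6$ for large $N$. Next take $\alpha=1/(5b(N+1))$ in Proposition 4.2. Then $T^\star(\alpha)=\widetilde\Omega(1/\alpha)$, although $T^{\mathsf{dec}}(0)$ and $\log|\Sigma_1\times\Sigma_2|$ are both $O(\log(1/\alpha))$.

# Appendix: Proofs

## A Technical tools

### A.1 Minimax theorem

We use the following case of Sion (1958). If $\{F_y\}$ is a family of continuous affine functions on a compact convex set $X$, then
$$\min_{x\in X}\sup_yF_y(x)=\sup_\mu\min_{x\in X}\mathbb E_{y\sim\mu}F_y(x),\tag{1}$$
where $\mu$ ranges over finitely supported distributions.

To apply (1) to algorithms, represent an algorithm by the products of its decision probabilities along each history. These vectors form a convex set that is compact in the product topology. The risk or regret under one model is linear in finitely many coordinates. Hence $\mathfrak M(T)$ and $\mathfrak R(T)$ equal the suprema, over finitely supported priors, of the optimal Bayes risk and Bayes regret.

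### A.2 Change of measure

The next lemma is a stopped form of the subadditivity of Hellinger distance (cf. Foster et al., 2021, Lemma A.13).

**Lemma A.1.** *Fix an algorithm and models $M,\bar M$. Let $d_t=D^2_{\mathsf H}(M(\pi^t),\bar M(\pi^t))$ and $I=\sum_{t\le T}d_t$. For every event $E$ determined by the history and output, and every $\kappa\in(0,\infty]$,*
$$\mathbb P^{\bar M}(E\cap\{I\le\kappa\})\le4\,\mathbb P^M(E)+6\,\mathbb E^{\bar M}\min\{I,\kappa\}.$$

**Proof.** Work under $\bar M$, and let $\ell_t=M(o^t\mid\pi^t)/\bar M(o^t\mid\pi^t)$. Given the past and $\pi^t$, the variable $\sqrt{\ell_t}-1$ has mean $-d_t/2$ and second moment at most $d_t$.

Set $Y_0=1$. Call round $t$ *active* if $\sum_{s\le t}d_s\le\kappa$ and $|Y_{t-1}-1|<1/2$. Let $Y_t=Y_{t-1}\sqrt{\ell_t}$ in active rounds, and $Y_t=Y_{t-1}$ otherwise. In an active round, the conditional expected increase of $(Y-1)^2$ is at most
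$$-(Y_{t-1}-1)Y_{t-1}d_t+Y_{t-1}^2d_t=Y_{t-1}d_t\le\tfrac32d_t.$$
The $d_t$ of the active rounds sum to at most $\min\{I,\kappa\}$. By Markov's inequality,
$$\mathbb P^{\bar M}(|Y_T-1|\ge1/2)\le6\,\mathbb E^{\bar M}\min\{I,\kappa\}.$$
If $I\le\kappa$ and $|Y_T-1|<1/2$, then every round was active, and $\prod_t\ell_t=Y_T^2>1/4$. The claim follows because $\mathbb E^{\bar M}[\mathbf 1_E\prod_t\ell_t]\le\mathbb P^M(E)$. ∎

### A.3 Two consequences of convexity

The first proof combines the dyadic argument familiar from the theory of approximately convex functions (Hyers and Ulam, 1952) with Maurey's sampling argument (Pisier, 1981).

**Lemma A.2 (From quantiles to expectations).** *Let $\mathcal H\subseteq\mathcal M$ be nonempty and convex, let $P\in\Delta(\Delta(\Pi))$, and let $\delta<1/2$. Suppose that*
$$\mathbb P_{u\sim P}\big(g^M(u)>\rho\big)\le\delta\quad\text{for all }M\in\mathcal H.$$
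*Then for each integer $m\ge0$ there is a distribution $P'\le P/(1-\delta)$ such that*
$$\mathbb E_{u\sim P'}\,g^M(u)\le(m+2)\rho+2^{-m/2}\quad\text{for all }M\in\mathcal H.$$

**Proof.** Since $\delta<1/2$, any $M_1,M_2\in\mathcal H$ have a common $u$ with $g^{M_1}(u),g^{M_2}(u)\le\rho$. Values are affine in the model, so
$$\tfrac12V(M_1)+\tfrac12V(M_2)\le V\big(\tfrac12M_1+\tfrac12M_2\big)+\rho.$$
By induction, any $n=2^m$ models in $\mathcal H$ with average $\widehat M$ satisfy
$$\frac1n\sum_{i=1}^nV(M_i)\le V(\widehat M)+m\rho.\tag{2}$$

Fix $\mu\in\Delta(\mathcal H)$ with mean $M_\mu$, and draw $M_1,\dots,M_n$ independently from $\mu$. Since $\widehat M\in\mathcal H$, a set of $u$ of $P$-probability above $1/2$ satisfies
$$V(\widehat M)-\rho-V(M_\mu)\le f^{\widehat M}(u)-f^{M_\mu}(u).$$
Therefore
$$V(\widehat M)-\rho-V(M_\mu)\le2\,\mathbb E_{u\sim P}\big|f^{\widehat M}(u)-f^{M_\mu}(u)\big|.$$
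For fixed $u$, the variable $f^{\widehat M}(u)$ has mean $f^{M_\mu}(u)$ and variance at most $1/(4n)$. So the right side has expectation at most $n^{-1/2}$. Together with (2), this gives
$$\mathbb E_{M\sim\mu}V(M)-V(M_\mu)\le(m+1)\rho+2^{-m/2}.$$

Let $P_\mu$ be $P$ conditioned on $\{g^{M_\mu}(u)\le\rho\}$. Then $P_\mu\le P/(1-\delta)$, and
$$\mathbb E_{M\sim\mu}\mathbb E_{u\sim P_\mu}g^M(u)=\mathbb E_{M\sim\mu}V(M)-V(M_\mu)+\mathbb E_{u\sim P_\mu}g^{M_\mu}(u)\le(m+2)\rho+2^{-m/2}.$$
Apply (1) on the set of distributions $P'\le P/(1-\delta)$. ∎

**Lemma A.3 (Extrapolation).** *Suppose $g^M(p)\le\alpha$ for all $M\in\mathcal H_{q,\varepsilon}(\bar M)$. Then for all $M\in\mathcal M$ and $u\in\Delta(\Pi)$,*
$$f^M(u)-f^M(p)\le\alpha+\big(\alpha+g^{\bar M}(u)\big)\frac{D_q^2(M,\bar M)}{\varepsilon^2}.$$

**Proof.** The claim is immediate if $D_q^2(M,\bar M)\le\varepsilon^2$. Otherwise let $\lambda=\varepsilon^2/D_q^2(M,\bar M)$ and $M'=\lambda M+(1-\lambda)\bar M$. By convexity, $M'\in\mathcal H_{q,\varepsilon}(\bar M)$. Hence
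$$\alpha\ge f^{M'}(u)-f^{M'}(p)\ge\lambda\big(f^M(u)-f^M(p)\big)-g^{\bar M}(u).$$
Rearranging proves the claim. ∎

## B Proofs for Section 2

### B.1 Proof of Theorem 2.1

Take $\rho>16\,\mathfrak M(T)$. By Markov's inequality, some algorithm has $\mathbb P^M(g^M(\widehat\pi)>\rho)\le1/16$ for all $M$.

Fix $\bar M$ and let $\varepsilon=1/(5\sqrt T)$. Under $\bar M$, let $P$ be the law of $\widehat\pi$, and let $q$ be the average of the laws of $\pi^1,\dots,\pi^T$. For $M\in\mathcal H_{q,\varepsilon}(\bar M)$, we have $\mathbb E^{\bar M}I=TD_q^2(M,\bar M)\le1/25$. Lemma A.1 with $\kappa=\infty$ gives
$$\mathbb P_{\pi\sim P}\big(g^M(\pi)>\rho\big)\le\tfrac14+\tfrac6{25}<\tfrac12.$$
By Lemma A.2, some $p\in\Delta(\Pi)$ has $g^M(p)\le(m+2)\rho+2^{-m/2}$ throughout $\mathcal H_{q,\varepsilon}(\bar M)$. Take the supremum over $\bar M$ and let $\rho$ decrease to $16\,\mathfrak M(T)$:
$$d\le16(m+2)\,\mathfrak M(T)+2^{-m/2}\qquad\text{for every integer }m\ge0.\tag{3}$$
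Choose $m=\lceil2\log_2(2/d)\rceil$. Then $2^{-m/2}\le d/2$ and $m+2\le2\log_2(8/d)$, which proves the theorem. ∎

### B.2 Proof of Theorem 2.2

Fix an algorithm with worst-case regret at most $R=1+\mathfrak R(T)$, and fix $\bar M$. Set
$$\delta=\frac1{2J},\qquad\kappa=\frac\delta{36},\qquad\rho=\frac{24R}{\delta T},\qquad\varepsilon^2=\frac{\kappa\delta}{3T},\qquad\rho'=4J\rho.$$
Let $u\in\Delta(\Pi)$ be the empirical distribution of $\pi^1,\dots,\pi^T$, and let $P_0$ be its law under $\bar M$. For every $M$, Markov's inequality gives $\mathbb P^M(g^M(u)>\rho)\le\delta/24$. Since $I=TD_u^2(M,\bar M)$, Lemma A.1 yields
$$P_0\big(g^M(u)>\rho\ \text{ and }\ TD_u^2(M,\bar M)\le\kappa\big)\le\delta/3.\tag{4}$$

**Reweighting the trajectories.** We construct $P_1,\dots,P_J$ with $P_j\le(1-\delta)^{-j}P_0\le2P_0$. Write $q_j=\mathbb E_{u\sim P_j}u$.

Given $P_j$, take $M\in\mathcal H_{q_j,\varepsilon}(\bar M)$. Markov's inequality gives
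$$P_j\big(TD_u^2(M,\bar M)>\kappa\big)\le T\varepsilon^2/\kappa=\delta/3.$$
Combining this with (4) and $P_j\le2P_0$ gives $P_j(g^M(u)>\rho)\le\delta$. Apply Lemma A.2 with $m=2J$, noting that $2^{-J}\le1/T\le\rho$. We obtain $P_{j+1}\le P_j/(1-\delta)$ such that
$$g^M(q_{j+1})\le(2J+3)\rho\le\rho'\qquad\text{for all }M\in\mathcal H_{q_j,\varepsilon}(\bar M).\tag{5}$$

**Combining the iterates.** Let $w_0=2^{-J}$ and $w_j=2^{j-J-1}$ for $1\le j\le J$. These weights sum to one, and satisfy $w_{j+1}\le2w_j$ and $w_{J-1}=1/4$. Put $q=\sum_jw_jq_j$.

Take $M\in\mathcal H_{q,\varepsilon/2}(\bar M)$ and let $x_j=D_{q_j}^2(M,\bar M)/\varepsilon^2$. Then $\sum_jw_jx_j\le1/4$, so $x_{J-1}\le1$. By (5), both $g^M(q_J)$ and $g^{\bar M}(q_J)$ are at most $\rho'$. Apply Lemma A.3 to (5) with the comparator $q_J$:
$$g^M(q_{j+1})\le2\rho'+2\rho'x_j\qquad(0\le j<J).$$
Consequently,
$$g^M(q)\le w_0+2\rho'+4\rho'\sum_jw_jx_j\le4\rho'=\frac{768J^2R}{T}.$$
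Since $\bar M$ was arbitrary and $\varepsilon/2\ge1/(42J\sqrt T)$, the theorem follows. ∎

### B.3 Bounding the performance of Algorithm 1

Fix a finitely supported prior. Let $\bar p_j$ be the average of $p^t$ over epoch $j$. Define $W_j=\mathbb E\,g^{M^\star}(\bar p_j)$, where the expectation includes the prior.

**Lemma B.1 (Contraction).** *Let $\delta\in(0,1/3]$ and $\Lambda=\log(A/\delta^2)$. Suppose that $n_j\varepsilon_j^2\ge8\Lambda\log(1/\delta)$ for all $j$. Then for $j\ge1$,*
$$W_j\le\tfrac14W_{j-1}+2\alpha_{j-1}+2\alpha_j+2\delta.$$

**Proof.** Let $\pi^\star$ be an optimal decision for $M^\star$, with ties broken by a fixed rule. Let $\mathcal F_t$ be generated by the first $t$ rounds, and let $\mathcal G_t=\sigma(\mathcal F_t,\pi^\star)$. Define
$$M^t=\mathbb E[M^\star\mid\mathcal G_{t-1}],\qquad d_t=D_{q^t}^2(M^t,\bar M^t),\qquad E_t=\Big\{\sum_{s\le t}d_s\le\Lambda\Big\}.$$
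All three are $\mathcal G_{t-1}$-measurable. By convexity, $M^t$ and $\bar M^t$ belong to $\mathcal M$.

**Step 1: The information budget.** Let $\nu_t(\pi)=\mathbb P(\pi^\star=\pi\mid\mathcal F_t)$. By Bayes' rule,
$$\nu_t(\pi^\star)=\nu_{t-1}(\pi^\star)\,\frac{M^t(o^t\mid\pi^t)}{\bar M^t(o^t\mid\pi^t)}.$$
Given $\mathcal G_{t-1}$, we have $\pi^t\sim q^t$ and $o^t\sim M^t(\pi^t)$. Therefore
$$\mathbb E\big[\nu_t(\pi^\star)^{-1/2}\mid\mathcal G_{t-1}\big]=\nu_{t-1}(\pi^\star)^{-1/2}(1-d_t/2).$$
So $\nu_t(\pi^\star)^{-1/2}\exp(\frac12\sum_{s\le t}d_s)$ is a supermartingale. Its initial mean is $\sum_\pi\sqrt{\nu_0(\pi)}\le\sqrt A$. Since $\nu_t\le1$, Markov's inequality gives
$$\mathbb P(E_t^c)\le\sqrt A\,e^{-\Lambda/2}=\delta.\tag{6}$$

**Step 2: The comparator.** Call round $s$ of epoch $j-1$ *quiet* if $d_s\le\varepsilon_{j-1}^2$. Let $u$ be the average of $p^s$ over the quiet rounds, or $\bar p_{j-1}$ if there are none.

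Fix $t$ in epoch $j$. Then $u$ is $\mathcal G_{t-1}$-measurable. On $E_t$, at most $\Lambda/\varepsilon_{j-1}^2\le n_{j-1}/2$ rounds of epoch $j-1$ fail to be quiet. Thus, coordinatewise on $E_t$,
$$u\le\frac2{n_{j-1}}\sum_{s\text{ quiet}}p^s\le2\bar p_{j-1}.\tag{7}$$
Whether round $s$ is quiet is $\mathcal G_{s-1}$-measurable, and in a quiet round
$$\mathbb E\big[g^{M^\star}(p^s)\mid\mathcal G_{s-1}\big]=f^{M^s}(\pi^\star)-f^{M^s}(p^s)\le g^{M^s}(p^s)\le\alpha_{j-1}.$$
Gaps are nonnegative, so (7) implies
$$\mathbb E\big[\mathbf 1_{E_t}\,g^{M^\star}(u)\big]\le2\alpha_{j-1}.\tag{8}$$

**Step 3: The comparator under the posterior mean.** Let $G_t=\mathbb E[g^{M^\star}(\bar p_{j-1})\mid\mathcal F_{t-1}]$, and let $G$ be its maximum over epoch $j$. By (7) and convexity of $V$, on $E_t$ we have
$$g^{\bar M^t}(u)\le2g^{\bar M^t}(\bar p_{j-1})\le2G_t\le2G.\tag{9}$$
The process $G_t$ is a $[0,1]$-valued martingale with mean $W_{j-1}$. Doob's inequality gives $\mathbb P(G\ge x)\le W_{j-1}/x$. Integrating over $x$ yields
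$$\mathbb E\,G\le\delta+W_{j-1}\log(1/\delta).\tag{10}$$

**Step 4: Putting the pieces together.** Use (6) and (8), condition on $\mathcal G_{t-1}$, and then apply Lemma A.3 and (9):
$$\begin{aligned}
\mathbb E\,g^{M^\star}(p^t)
&\le\delta+2\alpha_{j-1}+\mathbb E\big[\mathbf 1_{E_t}\big(f^{M^t}(u)-f^{M^t}(p^t)\big)\big]\\
&\le\delta+2\alpha_{j-1}+\alpha_j+\varepsilon_j^{-2}\,\mathbb E\big[(\alpha_j+2G)\,\mathbf 1_{E_t}d_t\big].
\end{aligned}$$
On every trajectory, $\sum_t\mathbf 1_{E_t}d_t\le\Lambda$. Averaging over epoch $j$ and using (10), we get
$$W_j\le\delta+2\alpha_{j-1}+\alpha_j+\frac{\alpha_j+2\delta+2W_{j-1}\log(1/\delta)}{8\log(1/\delta)}.$$
The lemma follows because $\log(1/\delta)\ge1$. ∎

### B.4 Proofs of Theorems 2.3, 2.4 and 1.1

**Proof of Theorem 2.3.** Fix a prior and any $\alpha>\mathsf{dec}_\varepsilon$. Run Algorithm 1 with
$$\varepsilon_j=\varepsilon,\qquad\alpha_j=\alpha,\qquad n_j=\lceil8\Lambda\log(1/\delta)/\varepsilon^2\rceil,\qquad J=\lceil\log_4(1/\delta)\rceil.$$
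This takes at most $T$ rounds. Output $\widehat\pi\sim\bar p_J$. Since $W_0\le1$, Lemma B.1 gives
$$W_J\le4^{-J}+\tfrac43(4\alpha+2\delta)\le6\alpha+4\delta.$$
Apply (1) and let $\alpha$ decrease to $\mathsf{dec}_\varepsilon$. ∎

**Proof of Theorem 2.4.** Let $\delta=1/(3T)$, so that $B\ge8\Lambda\log(1/\delta)$. Put $n=\lceil T/B\rceil$ and $J=\lfloor\log_2n\rfloor$. For $0\le j\le J$, take
$$\varepsilon_j^2=2^{-j},\qquad n_j=B2^j,\qquad\alpha_j=2^{-j}\Gamma(n).$$
Since $\alpha_j>\mathsf{rdec}_{\varepsilon_j}$, the algorithm may choose $p^t=q^t$. Lemma B.1 gives
$$2^jW_j\le\tfrac12\cdot2^{j-1}W_{j-1}+7\Gamma(n),$$
and hence $2^jW_j\le14\Gamma(n)$ for all $j$. The epochs contain at least $T$ rounds, and gaps are nonnegative. So the Bayes regret of the first $T$ rounds is at most
$$\sum_{j=0}^Jn_jW_j\le14B(J+1)\Gamma(n).$$
Apply (1). ∎

**Proof of Theorem 1.1.** The lower bound on $T^\star(\alpha)$ follows from (3) with $m=\lceil2\log_2(1/\alpha)\rceil$. The upper bound follows from Theorem 2.3 with $\delta=\alpha/10$. The upper bound on regret follows from Theorem 2.4, because $\Gamma$ is nondecreasing.

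For the lower bound on regret, let $J=\lceil\log_2T\rceil+1$. Fix $n\le T$ and put $T'=\lfloor n/(42J)^2\rfloor$. If $T'=0$, then $n\cdot\mathsf{rdec}_{1/\sqrt n}\le(42J)^2$. Otherwise $1/\sqrt n\le1/(42J\sqrt{T'})$ and $n\le2(42J)^2T'$. Theorem 2.2 then gives
$$n\cdot\mathsf{rdec}_{1/\sqrt n}\le CJ^4\big(1+\mathfrak R(T')\big)\le CJ^4\big(1+\mathfrak R(T)\big).$$
Take the maximum over $n$. ∎

## C Proofs for Section 3

### C.1 The game

Let $N=10T$ and $k=4\lceil\log T\rceil+4$. An outcome is a pair $(j,i)$, with an *announced* item $j\in[N]$ and a *hidden* item $i\in\{0,\dots,N\}$. A decision $(l,v,r)$ consists of an item $l\in[N]$, a bid $v\in\{0,1/T,2/T,\dots,k/4\}\cup\{\infty\}$, and an item $r\in[N]$ to check.

The bid is accepted with probability $e^{-v}$, independently of the outcome. A rejected bid pays zero, and an accepted bid pays
$$\frac vk\,\mathbf 1\{l=i=j\}-\mathbf 1\{l\ne i\}.$$
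The learner sees $j$, the check bit $\mathbf 1\{r=i\ne j\}$, and whether the bid was accepted. If it was, the learner also sees $\mathbf 1\{l=i\}$. Finally, all feedback is independently erased with probability $1-1/L$.

When $L=1$, the feedback determines the payoff. There are at most $T^4$ decisions for large $T$. We work with payoffs in $[-1,1]$, since rescaling to $[0,1]$ only changes constants.

### C.2 Lower bounding the adversarial regret

Suppose an algorithm has regret at most $R$ on every outcome sequence. Let $n=\lfloor\sqrt{T/(kL)}\rfloor\ge1$. If $R>nL/4$, we are done, so assume $R\le nL/4$.

Divide the rounds into $n$ consecutive blocks, each of length at least $T/(2n)$. For large $T$, this length is at least $36L$. Draw distinct items $j_1,\dots,j_n$ uniformly, and announce $j_s$ throughout block $s$. In environment $0$ the hidden item is always $0$. In environment $s\ge1$ it is always $j_s$.

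In environment $0$, the regret is $\mathbb E\sum_te^{-v_t}$. So some block $s$ has $\mathbb E\sum_{t\in\text{block }s}e^{-v_t}\le L/4$. In that environment, each of the following events has probability at most $1/4$:

1. The learner names $j_s$, as $l$ or $r$, before block $s$. This has probability at most $2T/(N-T)$.
2. Some bid in block $s$ is accepted and its feedback is not erased.
3. $\sum_{t\in\text{block }s}e^{-v_t}>L$.

Couple environments $0$ and $s$ using the same randomness. If none of these events occurs, their histories agree through block $s$. Here we use that the check bit is zero in both environments during block $s$.

In environment $s$, bidding $v=1$ on $j_s$ is optimal in every round. Its mean payoff is $1/(ek)$ in block $s$ and zero elsewhere. Also $ve^{-v}\le1/(2e)+3e^{-v}$ for all $v\ge0$. Let $b$ be the length of block $s$. With probability at least $1/4$, the gaps in that block sum to at least
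$$\frac1k\Big(\frac b{2e}-3L\Big)\ge\frac b{12k}.$$
All gaps are nonnegative, so $R\ge T/(96kn)\ge\sqrt{LT/k}/96$.

### C.3 Upper bounding the DEC

We show that, when $L=1$,
$$\mathsf{rdec}_\varepsilon=O(k^2\varepsilon^2+1/T).\tag{11}$$
Erasure divides every squared Hellinger distance by $L$. So (11) implies $\Gamma(T)=O(L\log^2T)$ for general $L$, and Theorem 1.1 then completes the proof of Theorem 3.1.

A model is a distribution over outcomes. Define
$$\kappa_l=\mathbb P(j=l),\qquad x_l=\mathbb P(i=j=l),\qquad y_l=\mathbb P(i\ne l).$$
Bars denote the same quantities under a fixed reference model $\bar M$. The mean payoff of $(l,v,r)$ is $e^{-v}(vx_l/k-y_l)$. It is at most $x_l\le\kappa_l$, and it can be positive only if $y_l<x_l/4$.

Say that $q$ *reveals* an event about the outcome *at rate $a$* if, with probability at least $a$ over the decision and the acceptance coin, the feedback determines whether the event occurred. Let $\beta,\bar\beta$ be the probabilities of the event under $M\in\mathcal H_{q,\varepsilon}(\bar M)$ and under $\bar M$. The coin is visible and independent of the outcome, so data processing gives
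$$a\big(\sqrt\beta-\sqrt{\bar\beta}\big)^2\le\varepsilon^2.\tag{12}$$
For $a>0$, this implies $\beta\le2\bar\beta+2\varepsilon^2/a$ and $|\beta-\bar\beta|\le2\varepsilon\sqrt{\bar\beta/a}+\varepsilon^2/a$.

**The distribution $q$.** Let $\eta=(36k\varepsilon)^2$. We may assume $\eta\le1/4$, since (11) is otherwise trivial. Let $l_0$ minimize $\bar y_l$, and omit the subscript for this item. Put $S=\bar x+\bar y$, and put $\bar\theta=k\bar y/\bar x$ when $\bar x>0$.

If $S>4\eta$, $\bar y<\bar x$ and $\bar\theta+1\le k/4$, let $\bar v$ be $\bar\theta+1$ rounded down to the grid. Otherwise let $\bar v=\infty$. The distribution $q$ has three components:

- With probability $\eta$, play $(l,0,l)$ with $l\sim\bar\kappa$.
- If $S>4\eta$, then with probability $\eta/S$ play $(l_0,0,l_0)$.
- With the remaining probability, which is at least $1/2$, play $(l_0,\bar v,r)$. Take $r=l_0$ or $r\sim\bar\kappa$ with equal chances.

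Fix $M\in\mathcal H_{q,\varepsilon}(\bar M)$. The first component contributes $O(\eta)$ to $g^M(q)$.

**Items other than $l_0$.** Suppose some bid on $l\ne l_0$ has positive mean payoff. Then $\{i=l\}$ has probability above $3/4$ under $M$. By the choice of $l_0$, it has probability at most $1/2$ under $\bar M$. It is revealed at rate $\eta\bar\kappa_l$, so (12) gives $\bar\kappa_l\le40\varepsilon^2/\eta$. The announcement is always seen, and hence
$$\kappa_l\le2\bar\kappa_l+2\varepsilon^2\le1/8.$$
It follows that $\{i=l\ne j\}$ has probability above $5/8$ under $M$, and at most $1/2$ under $\bar M$. This event is revealed at rate $\bar\kappa_l/4$. By (12), $\bar\kappa_l=O(\varepsilon^2)$, and so $\kappa_l=O(\varepsilon^2)$. Thus every bid on an item other than $l_0$ has mean payoff at most $O(\varepsilon^2)$.

**The item $l_0$.** The sum $x+y$ is the probability of the complement of $\{i=l_0\ne j\}$, which is revealed at rate $1/4$. If $S\le4\eta$, then $x\le2S+8\varepsilon^2=O(\eta)$. In that case $V(M)=O(\eta)$ and $\bar v=\infty$, so $g^M(q)=O(\eta)$.

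Now suppose $S>4\eta$. Define
$$a=\max\{\eta/S,\ e^{-\bar v}/4\}\le\tfrac14,\qquad\xi=\frac{\varepsilon}{\sqrt{aS}}\le\frac1{36k}.$$
The events with probabilities $x$ and $x+y$ are both revealed at rate $a$. By (12),
$$|x-\bar x|\le3\xi S,\qquad|y-\bar y|\le6\xi S.$$
In particular, $x+y\le2S$. The decision $(l_0,0,l_0)$ therefore has gap $O(S)$, and the second component contributes $O(\eta)$.

It remains to compare $\bar v$ with the other bids on $l_0$. If $\bar y\ge\bar x$, then $y\ge x/4$, and $\bar v=\infty$ is the best such bid. Otherwise $x\ge S/4$, and $\theta=ky/x$ satisfies
$$|\theta-\bar\theta|\le\frac{k(|y-\bar y|+|x-\bar x|)}{x}\le36k\xi\le1.$$
The mean payoff of bid $v$ is $\phi(v)=\frac xke^{-v}(v-\theta)$, whose maximum over real $v$ is $\frac xke^{-\theta-1}$.

If $\bar\theta+1>k/4$, this maximum is at most $1/T$, so $\bar v=\infty$ loses at most $1/T$. Otherwise put $D=\bar\theta-\theta$. The bid $\bar\theta+1$ loses at most
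$$\frac xke^{-\bar\theta-1}(e^D-1-D)\le\frac{2S}k\cdot4a\cdot(36k\xi)^2=O(k\varepsilon^2).$$
Since $|\phi'|\le2$ on $[0,k/4]$, rounding to $\bar v$ costs at most $2/T$. This proves (11). ∎

## D Proofs for Section 4

### D.1 Proof of Proposition 4.1

The construction adapts the missing-symbol instance and the zero-sum embedding of Foster et al. (2023b). The small payoff $s$ makes it survive convexification.

Let $\Sigma_1=[N]$ and $\Sigma_2=\{0\}\cup[N]^2$. For $(i,w)\in[N]^2$, define $M_{i,w}$ as follows:

- If $\sigma_2=0$, the payoff is zero, and a uniform element of $[N]\setminus\{i\}$ is observed.
- If $\sigma_2=(i,w)$, the payoff is $s\cdot\mathbf 1\{\sigma_1=i\}$.
- Otherwise the payoff is $-1$.

The class is the convex hull of these models.

**Upper bounding the risk.** Play $\sigma_2=0$ once, observe $j$, and output $(j,0)$. Player 1 cannot gain by deviating. Under a mixture $\nu$, the deviation $(i,w)$ earns player 2
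$$\nu(i,w)\,s\,\mathbf 1\{j=i\}-\big(1-\nu(i,w)\big).$$
This is at most $s$, and it is positive only if $j=i$ and $1-\nu(i,w)<s$. At most one pair satisfies the latter condition. For that pair, $\mathbb P(j=i)\le s/(N-1)$. So the risk is at most $s^2/(N-1)$.

**Lower bounding the DEC.** Let $\bar M$ be the uniform mixture, and fix distributions $p,q$ over mixed profiles. Choose $i$ with $a:=\mathbb E_p\pi_1(i)\ge1/N$. By averaging, some $w$ satisfies
$$a^{-1}\,\mathbb E_p[\pi_1(i)\pi_2(i,w)]+\mathbb E_q[\pi_2(i,w)]\le2/N.$$
For $M=M_{i,w}$, the deviation $(i,w)$ shows that
$$\mathbb E_p\,h^M(\pi)\ge s\,\mathbb E_p\big[\pi_1(i)(1-\pi_2(i,w))\big]\ge\frac s{2N}.$$
At every pure profile with $\sigma_2\ne(i,w)$, the models $M$ and $\bar M$ are within $1/N$ in total variation. By convexity of $D^2_{\mathsf H}$,
$$D_q^2(M,\bar M)\le2/N+2\,\mathbb E_q[\pi_2(i,w)]\le6/N.$$
This proves the bound on the DEC. ∎

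### D.2 Proof of Proposition 4.2

We encode the search for a pigeonhole collision, which is easy to verify and hard to find. A pure model is a map $z:[N+1]\to\{0,1\}^b$.

Player 1 chooses a *claim* "$z(x)=z(x')=w$" with $x\ne x'$. Player 2 either accepts, for payoff zero, or asserts a *literal*, which specifies one bit of one value $z(x)$. A false literal pays player 2 the amount $-1$. A true literal pays $1/3$ if it contradicts the claim, and zero otherwise. Only actions and payoffs are observed. The class is the convex hull of the pure models.

**Upper bounding the DEC.** Given $\bar M$, round every bit to a most likely value. The resulting map has a collision. Let $p$ be the pure profile in which player 1 claims this collision and player 2 accepts.

Exactly $2b$ literals contradict the claim, and each is true with probability at most $1/2$ under $\bar M$. Let $q$ pair the claim with a uniform choice among these literals. The payoff reveals whether the chosen literal is true.

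If $D_q^2(M,\bar M)\le1/(32b)$, each of these $2b$ profiles has squared Hellinger distance at most $1/16$, and hence total variation distance at most $1/4$. So each contradicting literal is true with probability at most $3/4$ under $M$. Its mean payoff is at most $\frac34\cdot\frac13-\frac14=0$. No other deviation is profitable, so $h^M(p)=0$.

**Lower bounding the risk.** Under a pure model, a true claim exists and holds player 2 to a payoff of at most zero. There are $b(N+1)$ true literals, and every false claim is contradicted by at least one of them. Therefore
$$h^z(\pi)\ge\frac{\pi_1(\text{false claims})}{3b(N+1)}.\tag{13}$$

Let $z$ be a uniformly random surjection. It has exactly one colliding pair, which is uniformly distributed. Each round can be simulated with one query to $z$. Two further queries check a claim drawn from $\widehat\pi_1$.

Until both points of the pair have been queried, new queries return fresh values in a uniformly random order. Fix this order and the learner's randomness in advance. The queries made up to the first observed collision then follow a fixed sequence, independent of the pair. For $T=N/2-2$, the claim is therefore true with probability at most
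$$\binom{T+2}2\Big/\binom{N+1}2\le\frac14.$$
By (13), the expected risk is at least $1/(4b(N+1))$. ∎
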